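# Training Particle Diffusion Samplers without Data: A Sharp Threshold for Linear Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle diffusion samplers rely on approximate potentials, which they must learn from their own output. We show that it is enough for good potentials to *exist* in a linear model. Let the target be a Gaussian density times a log-Lipschitz function. Suppose that, at each noise level, some unknown combination of $D$ given features is within $\Delta$ of the log-potential, uniformly on a ball of polynomial radius. If $\Delta=O(\log D/\sqrt D)$, a recursive particle scheme samples the target and estimates its normalizing constant in polynomial time, training included. It needs no data, warm start or isoperimetric inequality, and its accuracy is not limited by $\Delta$. When regularity is measured by a bound on the energy of the guidance drift, this threshold is sharp. For constant $\Delta$, the worst-case cost is then $\exp(D^{1/3})$, up to logarithmic factors in the exponent. The positive result fails for mean-square approximation, and for models with a single nonlinear unit.

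## 1. Introduction

We wish to sample from a density on $\mathbb R^d$ written as

$$\pi(x)=\frac{p_0(x)g_0(x)}{\mathcal Z},\qquad p_0=\mathcal N(0,\mathrm I),$$

and to estimate $\mathcal Z$, using only pointwise values of $g_0>0$.

The Particle Denoising Diffusion Sampler (PDDS) of Phillips et al. (2024) does so by reversing a diffusion that carries $\pi$ to $p_0$. The reversal is governed by intractable potentials $g_t$. PDDS replaces them by approximations, corrects the error by Sequential Monte Carlo (SMC), and refits the approximations on the resulting particles.

Its small-step variance bound assumes that the approximate potentials are already within a constant factor of the true ones. This leaves a circularity: good particles require good potentials, and good potentials are learned from good particles. Phillips et al. (2024, Section 4.5) raise this issue and leave its analysis open. Consistency of SMC does not settle it, since the first round may need exponentially many particles.

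We study the underlying question. *If the model can represent the potentials, can a sampler find them efficiently on its own?* We answer it for models that are linear in $D$ parameters and have uniform approximation error $\Delta$, when $\log g_0$ is Lipschitz.

The paper makes four contributions.

1. We reduce sampling to regression with the option to abstain. Particle weights stop regression errors from accumulating across noise levels (Theorem 3.3).
2. For linear models we obtain a polynomial running time when $\Delta=O(\log D/\sqrt D)$. For larger $\Delta$, the extra factor is $\exp O(\Delta+(\Delta^2D\log D)^{1/3})$ (Theorem 4.2).
3. We prove that, over the same class of targets, no algorithm improves the threshold or the exponent $1/3$ (Corollary 5.2).
4. We show that neither uniformity nor linearity can simply be dropped (Proposition 5.3).

Our algorithm modifies the PDDS training loop. It restarts particle systems at intermediate times and regresses on their normalizing constant estimates. Some modification is necessary, because the original loop can stall even with one exact feature (Section 5.2). Proofs are in the Appendix.

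## 2. Denoising Diffusions with Linear Potentials

### 2.1 Noising and potentials

The noising diffusion is $\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dW_t$. Put $\kappa_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. If $X_0\sim\pi$, then $X_t$ has density $\pi_t=p_0g_t/\mathcal Z$, where

$$g_t(x)=\mathbb E\,g_0(\kappa_tx+\sigma_t\zeta),\qquad \zeta\sim\mathcal N(0,\mathrm I).$$

The time reversal has drift $-x+2\nabla\log g_t(x)$, and $g_\infty\equiv\mathcal Z$.

**Assumption 2.1.** The function $\log g_0$ is $L$-Lipschitz and has oscillation at most $B$. Here $L\in(0,\infty)$ and $B\in(0,\infty]$ are known.

Costs will depend on $L$ and $B$ only through

$$H=\frac12\int_0^1\min\{L^2,2B/u\}\,\mathrm du .$$

We show in Appendix A.1 that $H$ bounds the guidance energy $\int_0^\infty\|\nabla\log g_t\|_\infty^2\,\mathrm dt$. Always $H\le L^2/2$. If $B<\infty$, then also $H\le B(1+\log_+(L^2/2B))$, so narrow modes cost only a logarithm.

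The assumption allows arbitrarily many modes and high barriers. It does require $\pi$ to have the same quadratic decay as $p_0$.

### 2.2 Linear approximation

Let $D,R\ge2$.

**Assumption 2.2.** For each $t>0$ we can evaluate a measurable map $\phi_t:\mathbb R^d\to\mathbb R^D$. There is an unknown $\theta_t$ with $\|\theta_t\|\le R$ such that, for all $\|x\|\le\rho$,

$$\|\phi_t(x)\|\le1,\qquad |\log g_t(x)-\langle\theta_t,\phi_t(x)\rangle|\le\Delta .$$

The bounds $R$ and $\Delta$ are known.

The features are black boxes, such as splines or the last hidden layer of a fixed network. We never optimize over $x$. The vectors $\theta_t$ at different times need not be related.

For example, let $\log g_0(x)=\sum_IU_I(x_I)$, where the sum is over an unknown partition of the coordinates into blocks of size at most $b$. Suppose that the partial derivatives of $U_I$ of orders $1,\dots,b$ are bounded by $\Gamma\ge1$. The inequalities $|\partial^\alpha e^{U_I}|\le C_b\Gamma^{|\alpha|}e^{U_I}$ are preserved by noising, and so is the block structure. Take as features the piecewise polynomials of degree less than $b$, on a mesh of size $h$, in every set of $b$ coordinates. Then

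$$D\le C_b(d\rho/h)^b,\qquad \Delta\le C_b\,d\,(\Gamma h)^b .$$

For fixed $b$, an inverse polynomial $h$ gives $\Delta\sqrt D\le1$. Such targets can also be treated by special-purpose methods. They show that our assumptions are compatible with exponentially many separated modes.

## 3. A Self-Training Particle Sampler

### 3.1 A discrete-time model

We work with a general Feynman–Kac model. It has a starting point $x_K$, Markov kernels $M_K,\dots,M_1$, positive weights $G_K,\dots,G_1$, and a positive terminal function $g_0$. Its potentials, assumed finite, are

$$g_k(x)=\int M_k(x,\mathrm dy)\,G_k(x,y)\,g_{k-1}(y),\qquad \mathcal Z=g_K(x_K).$$

Its target $\pi$ is the law of the endpoint $X_0$ when the chain is reweighted by $g_0(X_0)\prod_kG_k(X_k,X_{k-1})$.

We use two conditions. They involve an integer $p\ge2$, a constant $\Lambda\ge1$ and sets $\Omega_0,\dots,\Omega_K$.

- **(C1)** For all $k$ and $x$, $\displaystyle\int M_k(x,\mathrm dy)\Big(\frac{G_k(x,y)g_{k-1}(y)}{g_k(x)}\Big)^p\le\Lambda^p$.
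- **(C2)** We have $x_K\in\Omega_K$, and $M_k(x,\Omega_{k-1})\ge1-e^{-p}$ for all $x\in\Omega_k$.

Condition (C1) concerns a single step. The mismatch over the whole path may be exponential in $K$.

**Lemma 3.1.** *Under Assumption 2.1, fix $p\ge2$ and let $K=\lceil pH\rceil$. There is an explicit grid $0=t_0<\dots<t_K=\infty$ with the following property. Set $x_K=0$, $G_k\equiv1$ and*

$$M_k(x,\cdot)=\mathcal N\big(\kappa_{t_k-t_{k-1}}x,\ \sigma^2_{t_k-t_{k-1}}\mathrm I\big).$$

*This model has potentials $g_{t_k}$ and target $\pi$. It satisfies (C1) with $\Lambda=e$, and (C2) with*

$$\Omega_k=\big\{x:\|x\|\le\sqrt{K-k}\,(\sqrt d+\sqrt{2p})\big\}.$$

### 3.2 Regression with abstention

A *rule* at level $k$ is shown points one at a time. At each point it either predicts $\log g_k$ or abstains. After abstaining, it receives a label for that point. This is the protocol of Li et al. (2008).

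**Definition 3.2.** A rule is *$(\tau,E,T)$-reliable* if the following holds for every sequence of points in $\Omega_k$. Provided that all labels are within $\tau$ of $\log g_k$, all predictions are within $E$ of $\log g_k$, and the rule abstains at most $T$ times.

For instance, suppose that a finite class $\mathcal F$ contains a function within $\Delta$ of $\log g_k$. Keep the members that fit all labels within $\Delta+\tau$. Predict with any of them if they agree within $2(\Delta+\tau)$, and abstain otherwise. Each abstention eliminates a member, so this rule is $(\tau,3\Delta+2\tau,|\mathcal F|)$-reliable.

### 3.3 The algorithm

We keep one rule for each level $1\le k<K$, shared by all calls. When a rule abstains, the current particle system pauses. A new system, started at the point in question, supplies the label.

**Algorithm 1: Self-training particle sampler**

> **Potential$(k,x)$.** Show $x$ to rule $k$.
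> - If it predicts $y$, return $e^y$.
> - Otherwise compute $(V,X)\leftarrow$ Sweep$(k,x)$, give the rule the label $\log V$, and return $V$.
>
> **Sweep$(k,x)$.** Set $X_k^i=x$, $w_k^i=1/N$ and $\hat g_k^i=1$ for $i\le N$. For $j=k,\dots,1$:
> 1. *Evaluate.* If $j<k$, set $\hat g_j^i\leftarrow$ Potential$(j,X_j^i)$ for $i=1,\dots,N$. In all cases put $S_j=\sum_iw_j^i\hat g_j^i$.
> 2. *Resample and move.* Independently for each $i$, draw $a_i$ with $\mathbb P(a_i=a)=w_j^a\hat g_j^a/S_j$, and then $X_{j-1}^i\sim M_j(X_j^{a_i},\cdot)$.
> 3. *Weight.* Set $w_{j-1}^i=S_j\,G_j(X_j^{a_i},X_{j-1}^i)/(N\hat g_j^{a_i})$.
>
> Return $V=\sum_iw_0^ig_0(X_0^i)$ and a particle $X$, equal to $X_0^i$ with probability $w_0^ig_0(X_0^i)/V$.
>
> **Main.** Let $\hat{\mathcal Z}$ be the value $V$ returned by Sweep$(K,x_K)$. Then repeat at most $10p$ times: compute $(V,X)\leftarrow$ Sweep$(K,x_K)$, and with probability $\min\{1,V/(4\hat{\mathcal Z})\}$ output $X$ and stop.

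If no round accepts, the output point is arbitrary.

### 3.4 Theoretical result

**Theorem 3.3.** *Assume (C1) and (C2). Suppose that all rules are $(\tau,E,T)$-reliable, with $0<\tau\le\min\{1/2,E\}$. Put*

$$N=\big\lceil500\,p^2K\Lambda^2e^{4E}/\tau^2\big\rceil,\qquad Q=(KT+10p+1)KN .$$

*Halt Algorithm 1, with arbitrary output, if it attempts more than $Q$ particle moves. Then*

$$\mathbb P\big(|\log(\hat{\mathcal Z}/\mathcal Z)|>\tau\big)\le2Qe^{-p},\qquad \|\mathrm{Law}(X)-\pi\|_{\mathrm{TV}}\le2Qe^{-p}.$$

The term $KT$ counts all training sweeps, at every depth of the recursion. It does not grow if more samples are drawn.

## 4. Learning Linear Potentials

### 4.1 A rule for linear models

Fix a level, with feature map $\phi$, and an integer $1\le q\le D$. Put

$$\lambda=7\sqrt{D/q},\qquad 0<\tau\le\frac1{\lambda+1}.$$

The rule stores the feature vectors $v_i$ and the labels $y_i$ of the points at which it has abstained. At a new point $x$, it minimizes the convex function

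$$\Phi(a)=\|a\|_1+\frac R\tau\Big\|\phi(x)-\sum_ia_iv_i\Big\|$$

to additive accuracy $1$. If the computed $a$ has $\Phi(a)\le\lambda+1$, the rule predicts $\sum_ia_iy_i$. Otherwise it abstains.

**Proposition 4.1.** *Suppose that $\|\phi\|\le1$ and $|\log g_k-\langle\theta,\phi\rangle|\le\Delta$ on $\Omega_k$, for some $\|\theta\|\le R$. Then this rule is $(\tau,E,T)$-reliable with*

$$E=1+9\Delta\sqrt{D/q},\qquad T=2q\,(2eD/q)^q\log(R/\tau).$$

Raising $q$ buys better predictions with more training points. Since the number of particles grows like $e^{4E}$, the relevant quantity is

$$\Psi=\min_{q\in\{1,\dots,D\}}\Big\{\Delta\sqrt{D/q}+q\log(2eD/q)\Big\}.$$

### 4.2 Running time

We count real arithmetic operations, elementary functions, random draws, and evaluations of $g_0$ and $\phi_t$.

**Theorem 4.2.** *There is a universal constant $C$ with the following property. Let $\varepsilon,\delta\in(0,1/2)$ and*

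$$P=d+H+\log R+1/\varepsilon+\log(1/\delta).$$

*Suppose that Assumptions 2.1 and 2.2 hold with $\rho\ge C(P+\Psi)^{3/2}$. Then Algorithm 1, with the rule of Section 4.1 and suitable parameters, uses at most $P^Ce^{C\Psi}$ operations and satisfies*

$$\mathbb P\big(|\log(\hat{\mathcal Z}/\mathcal Z)|>\varepsilon\big)\le\delta,\qquad \|\mathrm{Law}(X)-\pi\|_{\mathrm{TV}}\le\delta .$$

*Moreover,*

$$\Psi\le\log(2eD)+\min\Big\{\Delta\sqrt D,\ \ \Delta+2\big(\Delta^2D\log(2eD)\big)^{1/3}\Big\}.$$

*In particular, the cost is polynomial in $P$ and $D$ when $\Delta=O(\log D/\sqrt D)$.*

For sampling alone we may take $\varepsilon=1/4$. The cost is then polylogarithmic in $1/\delta$, although the model is misspecified.

Theorem 3.3 and Proposition 4.1 also apply outside diffusions. Consider the sum of a positive function over $\{0,1\}^K$, and let $M_k$ append a uniform bit. Then (C1) holds with $\Lambda=2$ for every $p$. The sum can therefore be approximated in randomized polynomial time whenever the logarithms of its partial sums, as functions of the prefix, are within $O(\log D/\sqrt D)$ of unknown combinations of $D$ efficiently computable statistics. Here $D$ and $\log R$ must be polynomial in $K$.

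### 4.3 Why errors do not accumulate

Extrapolation can multiply the error of a label by $\lambda$. If labels at level $k$ were computed from the fitted potential at level $k-1$, this factor could compound to $\lambda^K$.

In Algorithm 1, every label is the logarithm of an unbiased estimate built from $g_0$ itself. The fitted potentials affect only the fluctuations of that estimate. One fixed number of particles therefore turns predictions of accuracy $E$ back into labels of accuracy $\tau$, at every level. This is why the tolerated error $\Delta$ does not depend on $K$.

The content of Theorem 4.2 is computational. With unlimited computation one could fit $\log g_0$ alone and use the fit for rejection sampling. But an explicit formula for an energy does not in general make it easy to sample. Representability along the whole noising path does.

## 5. Limits of Self-Training

### 5.1 A matching lower bound

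The next result holds even for algorithms that know the features completely and have unlimited computation. A *query* returns $g_0$ and all its derivatives at one point.

**Theorem 5.1.** *For each integer $r\ge1$ there is a constant $C_r$ with the following property. Let $J\ge C_r$, $D\ge2$ and $d\ge r$ be integers. Put $n=J^r$ and $m=\log n$. There are $n+1$ smooth targets on $\mathbb R^d$, and features $(\phi_t)_{t>0}$ common to all of them, such that:*

1. *Assumption 2.1 holds with $L=J^3$ and $B=13m$, so $H\le91m^2$.*
2. *Assumption 2.2 holds with $\rho=\infty$, $\log R\le C_r\log(Dm)$ and*
$$\Delta=C_r\,m^{b_r}\,\frac{\min\{\sqrt m,\ m/\log D\}}{\sqrt D},$$
*where $b_1=1$ and $b_r=2r$ for $r\ge2$.*
3. *No randomized algorithm making at most $n/10$ queries samples all these targets within total variation $1/2$. Nor can it estimate each normalizing constant within a factor $2$ with probability $2/3$.*

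**Corollary 5.2.** *There are universal constants $c,C>0$ such that the following hold in the worst case under Assumptions 2.1 and 2.2.*

*(a) If $\Delta^2D\ge C$, then $\exp(c(\Delta^2D)^{1/3})$ queries are necessary, already with $H\le C(\Delta^2D)^{2/3}$.*

*(b) For each integer $k\ge1$ and all $D\ge C$, at least $D^k/10$ queries are necessary when $\Delta=Ck^2\log D/\sqrt D$, already with $H\le Ck^2\log^2D$.*

*(c) For each fixed $\eta>0$, no number of queries polynomial in $D$ and $d$ suffices when $\Delta=D^{-1/2+\eta}$, even if $L\le D$.*

Suppose that $P$ is polynomial in $D$. By Theorem 4.2 and part (b), polynomial cost is achievable in the worst case if and only if $\Delta=O(\log D/\sqrt D)$. For constant $\Delta$, the logarithm of the optimal cost lies between multiples of $D^{1/3}$ and $(D\log D)^{1/3}$.

The targets in (a) and (b) have small $H$ but large $L$. If one allows costs polynomial in $L$, part (c) still identifies the power $D^{-1/2}$. We do not determine the finer behavior in that setting.

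### 5.2 The role of the assumptions

**Proposition 5.3.** *Take the targets of Theorem 5.1 with $r=1$. They require more than $n/10$ queries and have $H=O(\log^2n)$. For each of them and every $t>0$:*

*(a) $\log g_t$ is within $C/n$ of a quadratic polynomial in $x_1$, in the norm of $L^2(\pi_t)$;*

*(b) $\log g_t$ is uniformly within $1/n$ of $\log(1+e^{u(x_1)})$, for some quadratic polynomial $u$.*

Thus three features with very small mean-square error do not suffice. Neither does a single softplus unit on top of three features, even with very small uniform error.

The same targets show why we changed the training loop. Give PDDS the exact feature $\log g_t$, set $\hat g_t=\exp(\theta_t\log g_t)$ for $t>0$, and start from $\theta=0$. Its target-score loss regresses $\nabla\log\hat g_t(X_t)$ on $\kappa_t\nabla\log g_0(X_0)$. These labels vanish until a query lands in the hidden mode. Until then, gradient descent leaves $\theta$ at zero, and the run does not depend on the feature. The loop therefore needs order $n$ queries, whereas Algorithm 1 needs a number polylogarithmic in $n$.

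## 6. Related Work

**Learned twisting.** Guarniero et al. (2017) and Heng et al. (2020) alternate particle systems with backward regression. The latter paper bounds the propagation of regression errors, under conditions involving the current proposal. Recent self-training schemes include those of Havens et al. (2025), Wang et al. (2026) and Nguyen et al. (2026). He et al. (2026) prove convergence of a population iteration under idealized conditions, and Blessing et al. (2026) list convergence of their iteration as open. Strasman et al. (2026) bound the error of SMC guidance for a given diffusion model. Our bounds instead count the entire cost of training from a cold start.

**Correcting given approximations.** That crude values for subproblems yield accurate samples goes back to Sinclair and Jerrum (1989). Rohatgi et al. (2025) develop this idea for language models. There the values are supplied, while here only a space containing them is supplied. The martingale in our particle analysis is standard (Del Moral, 2004).

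**Planning with linear features.** Two works are especially close.

Foster et al. (2025) give an efficient method for KL-regularized fine-tuning of autoregressive models. They assume a one-step coverage condition and an optimal policy that is exactly a linear softmax. Their hypotheses differ from ours, but polynomial solvability at $\Delta=0$ should be regarded as anticipated by their work.

Du, Lee, Mahajan and Wang (2020) recurse at uncertain states in deterministic control problems. They use a gap between action values to stop errors from growing, and tolerate misspecification of order gap$/\sqrt D$. Our recursion has the same shape. Importance weights replace the gap, and they allow stochastic dynamics and any value of $\Delta$.

**Misspecification.** The $\sqrt D$ loss in linear extrapolation, and lower bounds from nearly orthogonal vectors, appear in Du, Kakade, Wang and Yang (2020) and Lattimore et al. (2020). Our lower bound uses that idea, but it must approximate solutions of a diffusion equation at every time and place. The count in Proposition 4.1 combines the tensor-power argument of Alon (2009) with the determinant update of Khachiyan (1996). To our knowledge, the threshold $\log D/\sqrt D$ and the exponent $1/3$ are new.

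## 7. Discussion

For linear models with small uniform error, the circularity of self-training can be removed. The existence of good potentials then implies a polynomial-time sampler, whatever the modes of the target, and the tolerable error has a sharp order.

The results have three main limitations. We have not optimized the polynomial or tested the algorithm numerically. The diffusion theorem requires $\log g_0$ to be globally Lipschitz. Finally, the features are fixed. Proposition 5.3 shows that a theory for trained nonlinear networks needs more than expressiveness, and Theorem 3.3 gives one sufficient addition: a reliable way to abstain.

## Appendix

Appendix A proves the upper bounds and Appendix B the lower bounds.

## A. Proofs of the Upper Bounds

### A.1 Proof of Lemma 3.1

**Gradient bound.** We claim that

$$\|\nabla\log g_t\|_\infty^2\le\ell(t)^2:=\kappa_t^2\min\{L^2,2B/\sigma_t^2\}.$$

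The first bound follows by averaging the inequality

$$g_0(\kappa_tx+\sigma_t\zeta)\le e^{L\kappa_t\|x-y\|}g_0(\kappa_ty+\sigma_t\zeta).$$

For the second, let $\nu$ be the standard Gaussian law of $\zeta$ tilted by $g_0(\kappa_tx+\sigma_t\zeta)$, and let $u$ be its mean. Gaussian integration by parts gives $\nabla\log g_t(x)=\kappa_tu/\sigma_t$. We have $\mathrm{KL}(\nu\|p_0)\le B$. The entropy inequality applied to $\langle u,\zeta\rangle$ gives $\|u\|^2\le B+\|u\|^2/2$, which proves the claim.

Changing variables to $\sigma_t^2$ shows that $\int_0^\infty\ell^2=H$. Choose the grid so that each interval carries $H/K\le1/p$ of this integral. The semigroup property identifies the potentials with $g_{t_k}$. The unweighted chain has endpoint law $p_0$, so the target is $\pi$.

**Condition (C1).** Let $0\le s<t<\infty$, and start the noising diffusion at $x$. By the Kolmogorov equation and Itô's formula, the process $g_{t-u}(X_u)/g_t(x)$, for $u\le t-s$, is the stochastic exponential of

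$$\sqrt2\int\langle\nabla\log g_{t-u}(X_u),\mathrm dW_u\rangle .$$

When $s=0$, the endpoint is included by continuity. This martingale has quadratic variation at most $2\int_s^t\ell^2$. Hence

$$\mathbb E\Big(\frac{g_s(\kappa_{t-s}x+\sigma_{t-s}\zeta)}{g_t(x)}\Big)^p\le\exp\Big(p(p-1)\int_s^t\ell^2\Big).$$

Fatou's lemma extends the bound to $t=\infty$. On each grid interval the right side is at most $e^p$.

**Condition (C2).** Put $z=\sqrt d+\sqrt{2p}$. Gaussian concentration gives $\mathbb P(\|\zeta\|>z)\le e^{-p}$. If $\|x\|\le\sqrt i\,z$, $\|\zeta\|\le z$ and $\kappa^2+\sigma^2=1$, then Cauchy–Schwarz gives $\|\kappa x+\sigma\zeta\|\le\sqrt{i+1}\,z$. ∎

### A.2 Proof of Theorem 3.3

We use the following inequality (Rio, 2009). If $p\ge2$, $Y,Y'\in L^p$ and $\mathbb E[Y'\mid Y]=0$, then

$$\|Y+Y'\|_p^2\le\|Y\|_p^2+(p-1)\|Y'\|_p^2. \tag{1}$$

**Step 1: an idealized run.** For the analysis only, modify the algorithm in three ways.

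- If $x\notin\Omega_k$, Potential$(k,x)$ returns $g_k(x)$ without consulting the rule.
- After an abstention, $V$ is clipped to $[e^{-\tau}g_k(x),e^\tau g_k(x)]$ before it is stored and returned.
- The estimate $\hat{\mathcal Z}$ is clipped to $[e^{-\tau}\mathcal Z,e^\tau\mathcal Z]$.

A sweep started at level $k$ consults only rules below $k$. So each rule receives its label before it is shown another point, as Definition 3.2 requires.

In the idealized run all labels are accurate. Hence every value returned by Potential is within a factor $e^E$ of the truth, and each rule abstains at most $T$ times. There are at most $KT+10p+1$ sweeps and at most $Q$ moves.

**Step 2: one sweep.** Fix a call Sweep$(k,x)$ in the idealized run, and condition on everything before it. Put

$$V_j=\sum_iw_j^ig_j(X_j^i).$$

Thus $V_k=g_k(x)$, and $V_0=V$ is the output before clipping. Let $\mathcal F_j$ contain the entire history, including nested sweeps, up to the end of the *Evaluate* step at level $j$.

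Given $\mathcal F_j$, the variable $V_{j-1}$ is the average of $N$ independent copies of

$$U=\frac{S_j\,g_j(X_j^a)}{\hat g_j^a}\cdot\frac{G_j(X_j^a,X')\,g_{j-1}(X')}{g_j(X_j^a)},$$

where $a$ is the sampled ancestor and $X'\sim M_j(X_j^a,\cdot)$.

The second factor has mean one given $a$. Therefore $\mathbb E[U\mid\mathcal F_j]=V_j$, however the values $\hat g_j^i$ were obtained. The same calculation applies with $g_0$ replaced by $g_0\mathbf 1_A$. For sweeps started at $(K,x_K)$, it gives

$$\mathbb E\big[V\mathbf 1\{X\in A\}\big]=\mathcal Z\,\pi(A). \tag{2}$$

The first factor of $U$ is at most $e^{2E}V_j$; for $j=k$ it equals $V_k$. By (C1), the conditional $L^p$ norm of $U-V_j$ is at most $2\Lambda e^{2E}V_j$. Apply (1) to the $N$ copies, conditionally on $\mathcal F_j$, and then integrate. This gives

$$\|V_{j-1}-V_j\|_p\le2\Lambda e^{2E}\sqrt{p/N}\,\|V_j\|_p .$$

A second application of (1) yields

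$$\|V_{j-1}-V_k\|_p^2\le\|V_j-V_k\|_p^2+\frac{4p^2\Lambda^2e^{4E}}N\|V_j\|_p^2 .$$

As long as $\|V_j\|_p\le2V_k$, each step adds at most $16\tau^2V_k^2/(500K)$. By induction this condition holds at every step. Since $16/500<1/(2e)^2$, we obtain

$$\|V/g_k(x)-1\|_p\le\frac{\tau}{2e}. \tag{3}$$

If $|V/g_k(x)-1|\le\tau/2$, then $|\log(V/g_k(x))|\le\tau$. By Markov's inequality, clipping changes the output of this sweep with conditional probability at most $e^{-p}$.

**Step 3: the accepted particle.** In the idealized run, $\mathcal Z/2\le\hat{\mathcal Z}\le2\mathcal Z$. Condition on the history before one round of the final loop, and put $c=\mathcal Z/(4\hat{\mathcal Z})\ge1/8$. By (2),

$$\nu(A):=\mathbb P(\text{accept},\,X\in A)=\frac{\mathbb E[\min\{V,4\hat{\mathcal Z}\}\mathbf 1\{X\in A\}]}{4\hat{\mathcal Z}}\le c\,\pi(A).$$

By (3), the total mass of $c\pi-\nu$ is at most

$$c\,\mathbb E(V/\mathcal Z-2)_+\le c\,\mathbb E|V/\mathcal Z-1|^p\le ce^{-p}.$$

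So the round accepts with probability at least $(1-e^{-2})/8\ge1/10$. Given acceptance, the law of $X$ is at most $\pi/(1-e^{-p})$, and hence within $e^{-p}$ of $\pi$ in total variation. All $10p$ rounds reject with probability at most $e^{-p}$. The idealized output is therefore within $2e^{-p}$ of $\pi$.

**Step 4: the real run.** Give both runs the same random inputs. They agree until a value is changed by clipping or a particle leaves the sets $\Omega_k$.

Enumerate the sweeps of the idealized run in the order in which they start. At most $KT+1$ of them are subject to clipping. By Step 2, the first event has probability at most $(KT+1)e^{-p}$.

The first exit from the sets $\Omega_k$ is a move whose starting point lies inside them. By (C2), the second event has probability at most $Qe^{-p}$.

Both claims follow, since $KT+3\le Q$. ∎

### A.3 Proof of Proposition 4.1

**Accuracy.** Accurate labels satisfy $|y_i-\langle\theta,v_i\rangle|\le\Delta+\tau$. Therefore

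$$\Big|\sum_ia_iy_i-\langle\theta,\phi(x)\rangle\Big|\le(\Delta+\tau)\|a\|_1+R\Big\|\phi(x)-\sum_ia_iv_i\Big\|\le(\Delta+\tau)\Phi(a).$$

A prediction thus has error at most

$$\Delta+(\lambda+1)(\Delta+\tau)\le1+(\lambda+2)\Delta\le E .$$

**Number of abstentions.** Put $\varrho=\tau/R<1$. At the $i$th abstention, with feature vector $v_i$, we have $\min\Phi>\lambda$. Convex duality gives

$$\min\Phi=\max\big\{\langle u,v_i\rangle:\ \|u\|\le1/\varrho,\ \ |\langle u,v_j\rangle|\le1\text{ for all }j<i\big\}.$$

Let $u_i$ attain this maximum.

We pass to symmetric tensors of order $q$. They form a Euclidean space of dimension

$$D_q=\binom{D+q-1}q\le(2eD/q)^q .$$

Our choice of $\lambda$ ensures that $\lambda^{2q}\ge7D_q$. Put $\psi_i=v_i^{\otimes q}$, and define operators on this space by

$$A_0=\varrho^{2q}\,\mathrm I,\qquad A_i=\frac{D_qA_{i-1}+\psi_i\psi_i^\top}{D_q+1}.$$

Let $U=u_i^{\otimes q}$. The operator $A_{i-1}$ is a convex combination of $A_0$ and the operators $\psi_j\psi_j^\top$ with $j<i$. The constraints on $u_i$ therefore give $\langle U,A_{i-1}U\rangle\le1$. By Cauchy–Schwarz,

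$$\langle\psi_i,A_{i-1}^{-1}\psi_i\rangle\ge\langle U,\psi_i\rangle^2>\lambda^{2q}\ge7D_q .$$

The matrix determinant lemma now gives

$$\frac{\det A_i}{\det A_{i-1}}=\Big(1+\frac1{D_q}\Big)^{-D_q}\Big(1+\frac{\langle\psi_i,A_{i-1}^{-1}\psi_i\rangle}{D_q}\Big)\ge\frac8e\ge e .$$

On the other hand $A_i\preceq\mathrm I$, because $\|\psi_j\|\le1$. Hence $e^i\varrho^{2qD_q}\le1$, so $i\le2qD_q\log(1/\varrho)\le T$. ∎

### A.4 Proof of Theorem 4.2

Let $q$ attain the minimum defining $\Psi$. Take

$$\tau=\min\Big\{\varepsilon,\frac1{\lambda+1}\Big\},\qquad p=\big\lceil C_0\big(\Psi+\log P+\log(1/\delta)\big)\big\rceil,$$

and use the model of Lemma 3.1. Then $K\le pP$. Every $\Omega_k$ lies in the ball of radius

$$\sqrt K(\sqrt d+\sqrt{2p})\le C(P+\Psi)^{3/2}.$$

So Proposition 4.1 applies at all levels $1\le k<K$.

The function $q\mapsto q\log(2eD/q)$ increases on $[1,D]$, so $D\le e^\Psi$. We obtain

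$$E\le1+9\Psi,\qquad 1/\tau\le P+8e^{\Psi/2},\qquad T\le2e^{2\Psi}\log(R/\tau).$$

Consequently $Q\le p^5P^{C'}e^{C'\Psi}$, where $C'$ does not depend on $C_0$. For a large enough universal $C_0$, this gives $2Qe^{-p}\le\delta$. Theorem 3.3 proves both accuracy statements.

There are at most $Q$ calls to the rules. Each minimizes $\Phi$ in at most $Q$ variables. The minimizer lies in the ball of radius $R/\tau$, and $\Phi$ has Lipschitz constant at most $\sqrt Q(1+R/\tau)$. The ellipsoid method reaches accuracy $1$ in a number of operations polynomial in $Q$, $D$ and $\log(R/\tau)$. We may halt as soon as a particle leaves $\Omega_k$, since that event is already counted as a failure. This proves the running time.

It remains to bound $\Psi$. Taking $q=1$ gives the first bound. For the second, assume $\Delta>0$ and put $l=\log(2eD)$ and $q_*=(\Delta^2D/l^2)^{1/3}$. Then

$$q_*l=\Delta\sqrt{D/q_*}=(\Delta^2Dl)^{1/3}.$$

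If $q_*\le D$, the choice $q=\lceil q_*\rceil$ gives $\Psi\le l+2q_*l$. Otherwise $q=D$ gives $\Psi\le\Delta+q_*l$. ∎

## B. Proofs of the Lower Bounds

Throughout this appendix, $m=\log n\ge1$ and $h=\sqrt{28m}$. Constants $c_r,C_r$ depend only on $r$ and may change from line to line.

### B.1 Approximating translates of a bump

**Lemma B.1.** *For $u\ge1$, let $\alpha(u)$ be the smallest possible value of $\max_{i\ne j}|\langle e_i,e_j\rangle|$ over $n$ unit vectors in $\mathbb R^{\lfloor u\rfloor}$. Set $\alpha(u)=1$ for $0<u<1$. Then, for $0<u\le D$,*

$$\alpha(u)\le C\alpha_*\,(D/u)^{2/3},\qquad \alpha_*:=\frac{\min\{\sqrt m,\ m/\log D\}}{\sqrt D}.$$

*Proof.* We first show that

$$\alpha(u)\le\frac C{\sqrt u}\min\Big\{\sqrt m,\ \frac m{\log(2+u)}\Big\}.$$

This is trivial for $u<16$. For larger $u$, the first bound follows from normalized random sign vectors, Hoeffding's inequality and a union bound.

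For the second we use the construction of DeVore (2007). Choose a prime $\mathsf q\in[\sqrt u/2,\sqrt u]$ and put $k=\lceil m/\log\mathsf q\rceil$. There are at least $n$ polynomials of degree less than $k$ over $\mathbb F_{\mathsf q}$. The normalized indicators of their graphs are unit vectors in $\mathbb R^{\mathsf q^2}$. Their inner products are at most $(k-1)/\mathsf q\le m/(\mathsf q\log\mathsf q)$.

Finally, $\log(2+D)\le\log(2+u)+\log(D/u)$. This implies $\log D/\log(2+u)\le C(D/u)^{1/6}$, and the lemma follows. ∎

**Lemma B.2.** *Let $n>D\ge2$ and $0<a\le e^{12m}$. On $\mathbb R^r$, put $f(z)=\log(1+ae^{-\|z\|^2/2})$. For any points $z_1,\dots,z_n$, there are vectors $\theta_j\in\mathbb R^D$ and a measurable map $\phi:\mathbb R^r\to\mathbb R^D$ such that*

$$\sup_{z,j}|f(z-z_j)-\langle\theta_j,\phi(z)\rangle|\le C_rm^{b_r}\alpha_*,\qquad \|\theta_j\|\le C_rm^{b_r},\qquad \|\phi\|\le3^r\sqrt D .$$

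*Proof.* We expand the bump locally in a Fourier series, and encode its location by nearly orthogonal vectors.

**Localization.** We have $f(z)\le e^{12m-\|z\|^2/2}$, so $f(z)\le e^{-2m}$ when $\|z\|\ge h$.

Tile $\mathbb R^r$ by cubes of side $h$. Let $I_j$ be the cube containing $z_j$. Let $\mathcal I(z)$ consist of the cube containing $z$ and its $3^r-1$ neighbors. Define the periodic function

$$F(z)=\sum_{k\in\mathbb Z^r}f(z+4hk).$$

If $I_j\notin\mathcal I(z)$, then $\|z-z_j\|\ge h$. If $I_j\in\mathcal I(z)$, then $\|z-z_j\|_\infty\le2h$, and so $\|z-z_j+4hk\|\ge2h\|k\|_\infty$ for $k\ne0$. In both cases,

$$\big|f(z-z_j)-F(z-z_j)\mathbf 1\{I_j\in\mathcal I(z)\}\big|\le C_re^{-2m}\le C_r\alpha_*. \tag{4}$$

The last inequality uses $n>D$, which gives $\alpha_*\ge D^{-1/2}\ge1/n$.

**Fourier coefficients.** Since $F$ is smooth and even,

$$F(z)=\sum_{l\in\mathbb Z^r}c_l\cos\langle\omega_l,z\rangle,\qquad \omega_l=\frac{\pi l}{2h},\qquad c_l=(4h)^{-r}\int_{\mathbb R^r}f(z)\cos\langle\omega_l,z\rangle\,\mathrm dz .$$

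We claim that

$$\Sigma:=\sum_l|c_l|^{3/5}\quad\text{satisfies}\quad\Sigma^{5/3}\le C_rm^{b_r}. \tag{5}$$

Put $\varsigma=1-e^{-f}$. Then $\varsigma(z)\le\min\{1,e^{12m-\|z\|^2/2}\}$, so $\int(1+\|z\|)^k\varsigma\le C_{r,k}h^{r+k}$. Similarly, $f\le13m$ and the tail bound on $f$ give $|c_0|\le C_rm$.

Suppose that $r=1$. Then $f''=-\varsigma+z^2\varsigma(1-\varsigma)\ge-\varsigma$ and $\int f''=0$. Hence $\int|f''|\le2\int\varsigma\le Ch$. Two integrations by parts give $|c_l|\le Cm/l^2$ for $l\ne0$.

For general $r$, we use that every derivative of $u\mapsto\log(1+e^u)$ is bounded by a multiple of $e^u/(1+e^u)$. It follows that $|\partial_i^{2r}f|\le C_r(1+\|z\|)^{2r}\varsigma$. Integrate by parts $2r$ times along a coordinate where $|l_i|$ is largest. This gives

$$|c_l|\le C_r\,h^{-r}h^{3r}(h/\|l\|_\infty)^{2r}\le C_rm^{2r}\|l\|_\infty^{-2r}.$$

Since $\sum_{l\ne0}\|l\|_\infty^{-6r/5}<\infty$, (5) follows in both cases.

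**Features.** Give frequency $l$ the dimension budget $u_l=D|c_l|^{3/5}/(2\Sigma)$, and discard it if $u_l<1$.

For each remaining $l$, assign unit vectors $e_I^l\in\mathbb R^{\lfloor u_l\rfloor}$ to the at most $n$ cubes that contain a point $z_j$. Choose them with pairwise inner products at most $\alpha(u_l)$ in absolute value. Assign the zero vector to all other cubes. With $\xi_l(z)=(\cos\langle\omega_l,z\rangle,\sin\langle\omega_l,z\rangle)$, define

$$\phi(z)=\bigoplus_l\ \xi_l(z)\otimes\sum_{I\in\mathcal I(z)}e_I^l,\qquad \theta_j=\bigoplus_l\ c_l\,\xi_l(z_j)\otimes e_{I_j}^l .$$

The total dimension is at most $2\sum_lu_l=D$, and we pad with zeros. Also $\|\phi\|\le3^r\sqrt D$ and $\|\theta_j\|\le\sum_l|c_l|\le\Sigma^{5/3}$.

Block $l$ contributes

$$c_l\cos\langle\omega_l,z-z_j\rangle\sum_{I\in\mathcal I(z)}\langle e_{I_j}^l,e_I^l\rangle$$

to $\langle\theta_j,\phi(z)\rangle$. The last sum differs from $\mathbf 1\{I_j\in\mathcal I(z)\}$ by at most $3^r\alpha(u_l)$. A discarded frequency causes an error of at most $|c_l|$. By Lemma B.1, the total error is at most

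$$3^r\sum_{l:\,c_l\ne0}|c_l|\,\alpha(u_l)\le C_r\alpha_*\sum_l|c_l|^{3/5}\Sigma^{2/3}=C_r\alpha_*\Sigma^{5/3}.$$

Combining this with (4) and (5) proves the lemma. ∎

### B.2 Proof of Theorem 5.1

**The targets.** Write $\bar x$ for the first $r$ coordinates of $x$. Let $\mu_1,\dots,\mu_n$ enumerate $\{1/J,2/J,\dots,1\}^r$, and put $s=J^{-2}$.

Choose a smooth function $\chi$ on $[0,\infty)$ with $0\le\chi'\le1$, $\chi=0$ on $[0,1/(2n)]$ and $\chi'=1$ on $[1/n,\infty)$. Then $u-1/n\le\chi(u)\le u$. Define $g_0^{(0)}\equiv1$ and, for $1\le j\le n$,

$$y_j(x)=n^{10}\mathcal N(\bar x;\mu_j,s^2\mathrm I),\qquad g_0^{(j)}=1+\chi(y_j).$$

We have $y_j(x)\le n^{12}e^{-\|\bar x-\mu_j\|^2/2s^2}$. Hence $g_0^{(j)}=1$ outside the set

$$\mathcal B_j=\{x:\|\bar x-\mu_j\|\le hs\}.$$

For $J\ge C_r$ we have $2h<J$, so these sets are disjoint.

Clearly $0\le\log g_0^{(j)}\le13m$. Since $g_0^{(j)}\ge y_j$, we also have $\|\nabla\log g_0^{(j)}\|\le h/s\le J^3$. It follows that $H\le13m(1+6m)\le91m^2$. This proves part 1.

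The inequality $g_0^{(j)}\ge y_j$ also gives

$$\mathcal Z_j\ge n^{10}\mathcal N(\mu_j;0,(1+s^2)\mathrm I)\ge c_rn^{10},\qquad \pi^{(j)}(\mathcal B_j)\ge1-1/\mathcal Z_j. \tag{6}$$

**The features.** Put $s_t^2=s^2+\sigma_t^2$. Noising turns $y_j$ into

$$y_{j,t}(x)=n^{10}\mathcal N(\kappa_t\bar x;\mu_j,s_t^2\mathrm I).$$

We have $g_t^{(j)}\ge1$ and $0\le1+y_{j,t}-g_t^{(j)}\le1/n$. Therefore

$$0\le\log(1+y_{j,t})-\log g_t^{(j)}\le1/n. \tag{7}$$

If $n\le D$, take the functions $\log g_t^{(1)},\dots,\log g_t^{(n)}$ as features. They represent every target exactly.

If $n>D$, note that $\log(1+y_{j,t}(x))=f(z-z_j)$, where

$$z=\kappa_t\bar x/s_t,\qquad z_j=\mu_j/s_t,\qquad a=n^{10}(2\pi s_t^2)^{-r/2}\le e^{12m}.$$

Apply Lemma B.2 for each $t$. The error $1/n$ in (7) is at most $\alpha_*$.

Target $0$ is represented by $\theta_t=0$. Rescaling the features to norm at most one gives $\log R\le C_r\log(Dm)$. This proves part 2.

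**The query bound.** Run an algorithm on target $0$ and on target $j$ with the same random inputs. The runs agree unless the first one makes a query in $\mathcal B_j$. For $j$ uniform on $\{1,\dots,n\}$, this has probability at most $1/10$. The output of the first run lies in $\mathcal B_j$ with probability at most $1/n$.

Hence, for some $j$, the output on target $j$ lies in $\mathcal B_j$ with probability at most $1/10+1/n$. By (6), its total variation error exceeds $1/2$.

Now suppose that the estimate of $\mathcal Z$ on target $0$ is at most $2$ with probability at least $2/3$. Then on some target $j$ it is at most $2$ with probability at least $2/3-1/10>1/3$. But $\mathcal Z_j>4$. This proves part 3. ∎

### B.3 Proof of Corollary 5.2

For (a), take $r=1$ and $J=\lfloor\exp((\Delta^2D/C_1^2)^{1/3})\rfloor$. The error in Theorem 5.1 is then at most $C_1m^{3/2}/\sqrt D\le\Delta$.

For (b), take $r=1$ and $J=D^k$. The error is at most

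$$\frac{C_1m^2}{\sqrt D\log D}=\frac{C_1k^2\log D}{\sqrt D}.$$

For (c), fix any $r$ and take $d=r$ and $J=\lfloor D^{1/3}\rfloor$. Then $L\le D$. The error is at most $C_r(\log D)^{2r}/\sqrt D$, which is below $D^{-1/2+\eta}$ for large $D$. At least $c_rD^{r/3}$ queries are needed, and $r$ is arbitrary. ∎

### B.4 Proof of Proposition 5.3

For target $0$, use the zero polynomial in (a) and the constant $u=-m$ in (b). For $j\ge1$, put $y=y_{j,t}$. Then $\log y$ is a quadratic polynomial in $x_1$, and (7) proves (b).

For (a), inequality (7) gives

$$|\log g_t^{(j)}-\log y|\le1/n+\log(1+1/y).$$

Also $\pi_t^{(j)}\le p_0(1+y)/\mathcal Z_j$. We bound $(1+y)\log^2(1+1/y)$ in two cases.

Where $y\ge1$, it is at most $2$.

Where $y<1$, it is at most $2\log^2(2/y)$. Since $s^2\le s_t^2\le2$, we have $\log(1/y)\le(1+|x_1|)^2/(2s^2)$. As $s=n^{-2}$, the expression is at most $Cn^8(1+|x_1|)^4$.

Integrating against $p_0$ and using (6), we obtain

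$$\mathbb E_{\pi_t^{(j)}}\log^2(1+1/y)\le Cn^8/n^{10}=C/n^2 .$$

This proves (a). ∎
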